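# A Polynomial Vector Field with a Uniform Exponential Rate for Saddle Points of Convex Polynomial Programs

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We construct a polynomial vector field for convex programs with polynomial objective and polynomial scalar or matrix constraints. The coefficients of the program, scaled to $[-1,1]$, enter the field affinely, and the only regularity assumption is that a saddle point exists. From every initial state, subject to open conditions on six clock variables, the state stays bounded and the output converges to a saddle point. The saddle point error decays at an exponential rate that depends only on the dimensions, the degree and a bound on the norm of one saddle point. For fixed degree, the time constant is polynomial in the other quantities. The internal state keeps oscillating, and this is unavoidable: for any $C^2$ vector field, already on linear programs in one variable, the initial states that give both a uniform exponential rate and a convergent state form a null set.**

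## I. INTRODUCTION

This paper concerns the time that a smooth dynamical system needs to solve

$$\inf_x f(x)\quad\text{s.t. } G(x)\preceq 0. \tag{1}$$

Here $x\in\mathbb R^n$, $G(x)$ is a symmetric $m\times m$ matrix, $f$ and $G$ are polynomial of degree at most $d$, and $f$ and all functions $a^\top Ga$, $a\in\mathbb R^m$, are convex. A diagonal $G$ gives the usual constraints $g_i(x)\le0$. Affine data give linear and semidefinite programs. We look for a saddle point of

$$L(x,\Lambda)=f(x)+\operatorname{tr}(\Lambda G(x)),\qquad \Lambda\succeq0. \tag{2}$$

Dürr and Ebenbauer [10] replaced the projection in the Arrow-Hurwicz-Uzawa flow [1] by the law $\dot\lambda_i=\lambda_ig_i(x)$ and obtained a smooth saddle point flow for a class of strictly convex programs. For minimizing $c^\top x$ subject to $a_i^\top x\le b_i$, they proposed the polynomial field

$$\dot x=-c-\sum_i\lambda_ia_i(a_i^\top x-b_i+1),\qquad \dot\lambda_i=\lambda_i(a_i^\top x-b_i). \tag{3}$$

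They asked for wider classes of problems and did not bound the convergence time. In fact, (3) can need time of order $1/\epsilon$ to reach accuracy $\epsilon$ with a single variable (Section IV).

This difficulty is common. Exponential rates for primal-dual flows depend on strong convexity and singular values [18], or on local constants of the instance [8]. The linear programming flows of [7], [11] slow down when two vertices have nearly the same cost (see [2]). The bound for the Physarum dynamics in [3] is polynomial in $1/\epsilon$.

Any flow can be accelerated by rescaling time, so a rate is informative only if the state and the Jacobian of the field stay bounded, uniformly over the problems considered. Under this requirement, can a globally convergent smooth field have *one* exponential rate for all problems of a given size, however degenerate they are?

We show that it can. Suppose the coefficients in (1) lie in $[-1,1]$ and some saddle point has norm at most $R$. Our system reaches saddle point error $\epsilon$ in time

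$$(n+m+R)^{c(d)}\,\big(\Gamma+\log(1/\epsilon)\big),$$

where $\Gamma$ depends only on the initial state. If $R$ is known, scaling moves it inside the logarithm. No strict convexity, Slater condition, rank condition, uniqueness or strict complementarity is needed. The construction relates to earlier work in three ways.

First, it follows a central path. Interior point flows can converge exponentially by using a growing barrier weight and an inverse Hessian [12], but these are not uniformly bounded. For linear programs, Sonnevend, Stoer and Zhao [20] and Zhao [21] found a bounded polynomial equation for a projection matrix along the central path. This is the closest predecessor of our equations. There the program is encoded in the initial state, so a different initial state solves a different program.

Second, we treat arbitrary convex polynomials, for which the usual barrier need not satisfy the self-concordance estimates of [15]. We obtain substitutes by averaging $L$ over a Gaussian whose covariance is an additional variable. This device comes from variational inference [9], [16]. We know of no earlier use of it for the present purpose.

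Third, global convergence comes from a clock that resets, runs and reads out a subsystem. Such clocks are known in analog computation [4], [6]. Bournez, Graça and Pouly [5] showed that polynomial differential equations can simulate any polynomial-time Turing machine at polynomial cost. Hence polynomial time as such is not new. What we add is an explicit, bounded and globally convergent field whose time is *linear* in $\log(1/\epsilon)$, uniformly over real data.

Section II fixes the notation and the error measure. Section III contains the vector field, the convergence proof and a converse theorem. Section IV specializes to linear programs, and Section V lists open points.

## II. BACKGROUND

We write $\mathbb S^m$ for the symmetric and $\mathbb L^n$ for the lower triangular matrices. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and for a polynomial the Euclidean norm of its coefficients. The operator norm is $\|\cdot\|$. The diagonal part of a matrix $Y$ is $\operatorname{diag}Y$, and $[p]_{\ge3}$ is the polynomial $p$ without its terms of degree at most two. We put $\operatorname{logit}\sigma=\log(\sigma/(1-\sigma))$.

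Throughout, $n,m,R\ge1$ and $d\ge2$. A quantity is *polynomially bounded* if it is at most $(n+m+R)^{c}$, with $c$ depending only on $d$.

For $\epsilon\ge0$, let $S_\epsilon$ be the set of pairs $w=(x,\Lambda)$ with $\Lambda\succeq0$ such that

$$L(x,\tilde\Lambda)-L(\tilde x,\Lambda)\le\epsilon\,(1+|\tilde x|^2+|\tilde\Lambda|^2)\quad\text{for all }\tilde x\in\mathbb R^n,\ \tilde\Lambda\succeq0 .$$

Thus $S_0$ is the set of saddle points. The *saddle point error* is

$$\mathcal E(w)=\inf\{|w-\hat w|+\epsilon:\ \epsilon\ge0,\ \hat w\in S_\epsilon\}. \tag{4}$$

The infimum runs over a closed convex set. If a saddle point exists, $\mathcal E$ is therefore convex and 1-Lipschitz, and it vanishes exactly on $S_0$.

This error controls the usual ones. Let $(x^*,\Lambda^*)$ be a saddle point of norm at most $R$, and let $(x,\Lambda)\in S_\epsilon$. Testing with $(x^*,0)$ and with $(x^*,\Lambda^*+aa^\top)$, $|a|=1$, gives

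$$f(x)\le f(x^*)+2R^2\epsilon,\qquad G(x)\preceq5R^2\epsilon I.$$

We use two standard results.

*Theorem 1 (see [14]):* Let $\xi$ be a standard Gaussian vector and $p$ a polynomial of degree at most $j$. Then $\mathbb E[\xi_ip(\xi)]=\mathbb E[\partial_ip(\xi)]$ and $\|p\|_{L^4}\le3^{j/2}\|p\|_{L^2}$. Consequently, by Hölder's inequality, $\|p\|_{L^2}\le3^j\|p\|_{L^1}$.

*Theorem 2 (center-stable manifold, see [19]):* Suppose the Jacobian of a $C^2$ vector field at an equilibrium has an eigenvalue with positive real part. Then the equilibrium has a neighborhood such that all forward orbits contained in it lie in one $C^1$ submanifold of positive codimension.

## III. MAIN RESULTS

We first define a core system and then embed it in the proposed vector field.

Let $\mathbb V=\mathbb R^n\times\mathbb L^n\times\mathbb S^m$ and $z^\circ=(0,I,I)$. For $\zeta=(v,Y,Z)$ and $h=(h_x,h_U,h_\Lambda)$ in $\mathbb V$, define

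$$\Sigma\zeta=(v,Y,-Z),\qquad \Pi\zeta=(0,\operatorname{diag}Y,Z),$$
$$B_h\zeta=\big(h_Uv,\ h_UY,\ \tfrac12(h_\Lambda Z+Zh_\Lambda)\big).$$

With a standard Gaussian vector $\xi\in\mathbb R^n$ and $z=(x,U,\Lambda)\in\mathbb V$, put

$$\mathcal L(z)=\mathbb E\,L(x+U\xi,\Lambda),\qquad F(z)=\Sigma\nabla\mathcal L(z).$$

The function $\mathcal L$ is an explicit polynomial of degree at most $d+1$. Its coefficients are linear in those of $f$ and $G$.

The core has the state $y=(z,T,W,Q)$. Here $T$ and $W$ are linear maps on $\mathbb V$, and $Q$ is a real polynomial on $\mathbb V$ with terms of degrees $3,\dots,d+1$. Abbreviate

$$h=W\big(T^\top(z-F(z))-z^\circ\big),\qquad \ell(\zeta)=\mathcal L(z+T\zeta),$$
$$C=B_h+\tfrac12I,\qquad M=\Sigma\big(\nabla^2\ell(0)+\nabla^3Q(0)[h]\big)-T^\top T,$$

where $\nabla^3Q(0)[h]$ is the derivative of $\nabla^2Q$ at $0$ in the direction $h$. With a prime denoting $d/ds$, the core is

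$$z'=Th,\qquad T'=TB_h, \tag{5a}$$
$$W'=-WC^\top(I-\Pi W)-(I-W\Pi)CW-WMW, \tag{5b}$$
$$Q'=Q+\big[\ell(\zeta)+\langle\nabla Q(\zeta),h+B_h\zeta\rangle\big]_{\ge3}. \tag{5c}$$

We write (5) as $y'=\Phi(y)$. The field $\Phi$ is polynomial of degree at most $k=d+5$. Its reference initial state

$$y^\circ=\big(z^\circ,\ I,\ (I+\Pi)^{-1},\ 0\big)$$

does not depend on the data.

Next we pass to homogeneous coordinates $u=(\alpha,\hat y)$, $\alpha\in\mathbb R$, as in the Poincaré compactification:

$$\hat\Phi(u)=\big(0,\alpha^k\Phi(\hat y/\alpha)\big),\qquad \Psi(u)=|u|^2\hat\Phi(u)-\langle u,\hat\Phi(u)\rangle u .$$

Both maps are polynomial, and $\langle u,\Psi(u)\rangle=0$. Let $u^\circ=(1,y^\circ)/|(1,y^\circ)|$, and let $u_w$ denote the $x$- and $\Lambda$-components of $\hat y$.

Fix $\rho\in(0,1]$ such that

$$\rho|\Psi(u)|\le1,\qquad \rho\|D\Psi(u)\|\le10^{-3}\qquad\text{for }|u|\le2, \tag{6}$$

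for all data with coefficients in $[-1,1]$. For fixed $d$, the number and the size of the coefficients of $\Psi$ are polynomial in $n+m$. We therefore take $\rho=(n+m)^{-c}$ with a suitable $c=c(d)$.

The proposed vector field is

$$\dot u=\sigma_0(u^\circ-u)+\rho\,\sigma_1\Psi(u), \tag{7a}$$
$$\dot w=\sigma_2\,\alpha\,(u_w-\alpha w), \tag{7b}$$
$$\dot\sigma_j=\sigma_j(1-\sigma_j)\Big(\operatorname{Re}\big[(1+\mathrm i)e^{-2\pi\mathrm ij/3}\omega\big]-\tfrac34\Big),\quad j=0,1,2, \tag{7c}$$
$$\dot\omega=(1-|\omega|^2+\mathrm i\nu)\,\omega,\qquad\dot\nu=-\nu^2, \tag{7d}$$

with $\omega\in\mathbb C$ and output $w\in\mathbb R^n\times\mathbb S^m$. An initial state is *admissible* if

$$0<\sigma_j(0)<1,\qquad \nu(0)>0,\qquad \omega(0)\ne0.$$

The values $u(0)$ and $w(0)$ are arbitrary. System (7) is autonomous, has degree at most $d+8$ and $(n+m)^{O(d)}$ states, and is affine in the data. It does not depend on $R$.

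The idea behind these equations is as follows. Let $\mathbb V_{++}$ be the set where all $U_{ii}>0$ and $\Lambda\succ0$, and put $\psi(z)=-\log\det U-\log\det\Lambda$. The core follows the path

$$\tau F(z)+z+\nabla\psi(z)=0,\qquad \tau=e^s-1, \tag{8}$$

which is a regularized central path (compare [22]) for the averaged Lagrangian. The weight $\tau$ grows exponentially, but it is never stored. Instead, $T$ is a moving frame, $W$ is the inverse Jacobian of (8) in this frame, and $Q$ holds the higher Taylor coefficients of $\tau\mathcal L$ in this frame.

The averaging is what keeps $Q$ bounded. A pointwise Hessian does not control higher derivatives: at $x=\tau^{-1/2}$, the function $\tau x^4+x^2/2$ has second derivative $13$ and third derivative $24\sqrt\tau$. The *mean* Hessian of a convex polynomial does control them.

The clock (7c), (7d) switches on $\sigma_0,\sigma_1,\sigma_2$ in turn, for geometrically growing periods. These signals erase the error in the core, run the core, and copy its result to $w$.

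Lemma 1 describes the path, and Lemma 2 shows that the core follows it. Lemma 3 is the main estimate, and Lemma 4 describes the clock. Theorem 3 combines them.

*Assumptions:*

(A1) $f$ and $G$ are polynomial of degree at most $d$, with coefficients in $[-1,1]$. The functions $f$ and $a^\top Ga$, $a\in\mathbb R^m$, are convex.

(A2) $L$ has a saddle point $w^*$ with $|w^*|\le R$.

The bound on the coefficients is obtained by dividing $f$ and $G$ by a common constant, which leaves the saddle points unchanged. We put $R_1=R+\sqrt{n+m}$.

*Lemma 1:* Under (A1) and (A2), equation (8) has a unique solution $z(s)\in\mathbb V_{++}$ for every $s\ge0$. It is smooth in $s$, with $z(0)=z^\circ$ and $|z(s)|\le R_1$. Its part $\bar w(s)=(x(s),\Lambda(s))$ converges to a saddle point $w^\infty$, and

$$\mathcal E(\bar w(s))\le\frac{n+m}{e^s-1},\qquad s>0. \tag{9}$$

*Proof:* On $\mathbb V_{++}$, the function $\mathcal L$ is convex in $(x,U)$ and affine in $\Lambda$. Hence $F$ is monotone there, and the Jacobian of (8) has a positive definite symmetric part. Solutions are therefore unique and can be continued locally. For $s=0$ the solution is $z^\circ$.

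Let $z$ solve (8), and let $\tilde z=(\tilde x,0,\tilde\Lambda)$ with $\tilde\Lambda\succeq0$. Jensen's inequality and convexity give

$$L(x,\tilde\Lambda)-L(\tilde x,\Lambda)\le\mathcal L(x,U,\tilde\Lambda)-\mathcal L(\tilde x,0,\Lambda)\le\langle F(z),z-\tilde z\rangle .$$

Since $\langle\nabla\psi(z),z\rangle=-(n+m)$ and $\langle\nabla\psi(z),\tilde z\rangle\le0$, equation (8) yields

$$\tau\big(L(x,\tilde\Lambda)-L(\tilde x,\Lambda)\big)\le n+m-|z|^2+|z||\tilde z|. \tag{10}$$

For $(\tilde x,\tilde\Lambda)=w^*$ the left side is nonnegative, so $|z|\le R_1$. By (8), $\nabla\psi(z)$ is then bounded on bounded $s$-intervals. On such intervals $z$ stays in a compact subset of $\mathbb V_{++}$, so the path exists for all $s\ge0$.

The right side of (10) is at most $n+m+|\tilde z|^2/4$, which proves (9). Finally, $z$ is a bounded semialgebraic function of $\tau$. Its coordinates are eventually monotone [13, Ch. 3], so it converges. By (9), the limit of $\bar w$ is a saddle point. ■

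Along the path, define $V(s)$ by $V'=\frac12\Lambda'\Lambda^{-1}V$, $V(0)=I$. Then $VV^\top=\Lambda$, because both sides solve the same linear differential equation. Set

$$T\zeta=(Uv,\ UY,\ VZV^\top),\qquad P(\zeta)=\tau\mathcal L(z+T\zeta),\qquad Q=[P]_{\ge3},$$
$$J=T^\top\big(\tau DF(z)+I+\nabla^2\psi(z)\big)T,\qquad W=J^{-1}. \tag{11}$$

*Lemma 2:* Under (A1) and (A2), the curve $y(s)=(z,T,W,Q)$ defined by (8) and (11) is the solution of (5) with $y(0)=y^\circ$.

*Proof:* For small $\zeta$ we have $\psi(z+T\zeta)=\psi(z)+\psi(z^\circ+\zeta)$. Hence $T^\top\nabla\psi(z)=-z^\circ$ and $T^\top\nabla^2\psi(z)T=\Pi$. As $T$ commutes with $\Sigma$,

$$J=\Sigma\nabla^2P(0)+T^\top T+\Pi. \tag{12}$$

In particular $y(0)=y^\circ$.

Put $h=T^{-1}z'$. We differentiate (8), use $\tau'=1+\tau$, and eliminate $\tau F(z)$ by (8). This gives

$$Jh=-(1+\tau)T^\top F(z)=T^\top(z-F(z))-z^\circ .$$

So $h$ is the vector used in (5). Moreover $U'=Uh_U$ and $V'=\frac12Vh_\Lambda$, which gives $T'=TB_h$. This proves (5a).

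By the chain rule,

$$P'(\zeta)=P(\zeta)+\ell(\zeta)+\langle\nabla P(\zeta),h+B_h\zeta\rangle. \tag{13}$$

The last operation does not raise the degree of any term of $P$. The terms of degree at least three in (13) therefore give (5c). The quadratic terms give, for $K=\nabla^2P(0)$,

$$K'=K+B_h^\top K+KB_h+\nabla^2\ell(0)+\nabla^3Q(0)[h].$$

Since $B_h$ commutes with $\Sigma$, (12) now implies

$$J'=C^\top(J-\Pi)+(J-\Pi)C+M.$$

Substitution in $W'=-WJ'W$ proves (5b). ■

*Lemma 3:* Under (A1) and (A2), $\sup_{s\ge0}|y(s)|$ is polynomially bounded. In particular, $\|W(s)\|\le3^{d+1}n$.

*Proof:* Lemma 1 gives $|z|\le R_1$ and $\|T\|\le R_1$. It remains to bound $Q$ and $W$. Fix $s$.

*Step 1: The mean Hessian.* Consider the convex polynomial

$$\varphi(\eta)=\tau L(x+U\eta,\Lambda)+\tfrac12|x+U\eta|^2,\qquad H(\eta)=\nabla^2\varphi(\eta)\succeq0 .$$

Take the inner product of (8) with $(0,UY,0)$, where $Y\in\mathbb L^n$. The result is

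$$\mathbb E\langle\nabla\varphi(\xi),Y\xi\rangle=\operatorname{tr}Y.$$

By Theorem 1 the left side equals $\langle\mathbb EH(\xi),Y\rangle$. Since $\mathbb EH(\xi)$ is symmetric and $Y$ is an arbitrary lower triangular matrix,

$$\mathbb EH(\xi)=I. \tag{14}$$

*Step 2: The bound on $Q$.* Put

$$p_0(\eta)=\tau f(x+U\eta),\qquad p(\eta)=\tau V^\top G(x+U\eta)V.$$

Let $q$ be either $p_0$ or $a^\top pa$ with $|a|=1$. Then $q$ is convex. So is $\varphi-q$, as one sees by writing $\operatorname{tr}p$ in an orthonormal basis containing $a$. Thus $0\preceq\nabla^2q\preceq H$, and

$$|\partial_{ij}q|\le\tfrac12(H_{ii}+H_{jj}).$$

By (14) and Theorem 1, $\|\partial_{ij}q\|_{L^2}\le3^d$. By polarization, the same holds for every entry of $p$ in place of $q$.

Expand these second derivatives in orthonormal Hermite polynomials. There are at most $(n+1)^d$ of those, and their coefficients are bounded in terms of $d$. Hence all coefficients of degree at least two in $p_0$ and $p$ are polynomially bounded. Now

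$$P(v,Y,Z)=\mathbb E\big[p_0(\eta)+\operatorname{tr}\big((I+Z)p(\eta)\big)\big],\qquad \eta=\xi+v+Y\xi .$$

The affine parts of $p_0$ and $p$ contribute only terms of degree at most two in $(v,Y,Z)$. Each coefficient of $Q$ is therefore a sum of polynomially many of the bounded coefficients, multiplied by constants bounded in terms of $d$. This bounds $Q$.

*Step 3: The bound on $W$.* For $v\in\mathbb R^n$ and any square matrix $Y$, define the nonnegative quadratic form

$$N(v,Y)=\mathbb E\big[(v+Y\xi)^\top H(\xi)(v+Y\xi)\big].$$

The mixed blocks of $\Sigma\nabla^2P(0)$ cancel in its quadratic form, and its $Z$-block is zero. So (12) gives, for $\zeta=(v,Y,Z)\in\mathbb V$,

$$\langle\zeta,J\zeta\rangle\ge N(v,Y)+|\operatorname{diag}Y|^2+|Z|^2. \tag{15}$$

Gaussian integration by parts and (14) yield

$$N(v,Y)=|v|^2+|Y|^2+2\sum_{i,j,l}\mathbb E[\partial_{ijl}\varphi]\,v_iY_{jl}+\sum_{i,j,l,r}\mathbb E[\partial_{ijlr}\varphi]\,Y_{il}Y_{jr}.$$

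Write $Y=Y_{\rm s}+Y_{\rm a}$ with $Y_{\rm s}$ symmetric and $Y_{\rm a}$ skew. The two sums depend on $Y$ only through $Y_{\rm s}$. Hence

$$N(v,Y)=N(v,Y_{\rm s})+|Y_{\rm a}|^2\ge|Y_{\rm a}|^2.$$

For triangular $Y$ we have $|Y|^2=2|Y_{\rm a}|^2+|\operatorname{diag}Y|^2$. With (15) this gives

$$|Y|^2+|Z|^2\le2\langle\zeta,J\zeta\rangle. \tag{16}$$

To control $v$, note that $\operatorname{tr}H$ is nonnegative, has mean $n$ and has degree at most $d-2$. By Cauchy-Schwarz and Theorem 1,

$$N(0,Y)\le\mathbb E\big[\operatorname{tr}H(\xi)\,|Y\xi|^2\big]\le3^{d-2}n\cdot\sqrt3\,|Y|^2\le3^{d-1}n|Y|^2 .$$

Therefore

$$|v|^2=N(v,0)\le2N(v,Y)+2N(0,Y)\le(2+4\cdot3^{d-1}n)\langle\zeta,J\zeta\rangle .$$

Adding (16), we obtain $|\zeta|^2\le3^{d+1}n\langle\zeta,J\zeta\rangle$, and hence $\|J^{-1}\|\le3^{d+1}n$. ■

From the single state $y^\circ$, the core thus solves every problem with rate one and with bounded state. The clock removes the dependence on this state. We measure an admissible initial state of (7) by

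$$\Gamma=\frac1{\nu(0)}+\big|\log|\omega(0)|\big|+\sum_{j=0}^2|\operatorname{logit}\sigma_j(0)|+\log\big(2+|u(0)|+|w(0)|\big).$$

In Lemma 4 and in the proof of Theorem 3, we shift time so that the solution starts at $t_0=1/\nu(0)$. Then $\nu=1/t$, and the argument of $\omega$ is $\theta=\log t+\text{const}$.

A *phase of type $j$* is an interval on which $\theta-2\pi j/3$ runs from $-\pi/3$ to $\pi/3$ modulo $2\pi$. It has the form $[a,\gamma a]$ with $\gamma=e^{2\pi/3}\in(8,9)$. Phases of types $0,1,2$ follow each other without gaps.

*Lemma 4:* On a phase $[a,\gamma a]$ of type $j$ with $a\ge40\Gamma$,

$$\int_a^{\gamma a}\sigma_j\,dt\ge a,\qquad \sigma_i(t)\le e^{-t/5}\quad\text{for }i\ne j.$$

The proof is a direct integration, given in Appendix VI-A. We can now prove the main result.

*Theorem 3:* Let (A1) and (A2) hold. Every solution of (7) with an admissible initial state exists for all $t\ge0$ and is bounded. Its output $w(t)$ converges to the saddle point $w^\infty$ of Lemma 1. There is a polynomially bounded $\Theta=\Theta(n,m,d,R)$ such that, for all $\epsilon\in(0,1]$,

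$$\mathcal E(w(t))\le\epsilon\qquad\text{whenever }t\ge\Theta\big(\Gamma+\log(1/\epsilon)\big). \tag{17}$$

Moreover, the solution eventually satisfies $|u|\le2$, $|w|\le R_1+1$, $|\omega|\le2$ and $\nu\le1$. On this set, with $\sigma_j\in[0,1]$ and $\nu\geq 0$, the Jacobian of (7) is bounded by an absolute constant times $R_1$.

*Proof: Step 1: Preliminary bounds.* The clock variables are bounded, $|\omega|\to1$ and $\nu\to0$. Since $\langle u,\Psi(u)\rangle=0$, we have almost everywhere

$$\tfrac d{dt}|u|\le\sigma_0(1-|u|),\qquad \tfrac d{dt}|w|\le|u|^2 .$$

So the solution is forward complete, and

$$|u(t)|\le e^\Gamma,\qquad 1+|w(t)|\le e^{2\Gamma}(1+t). \tag{18}$$

By Lemma 4, $|u|\le2$ holds forever after one phase of type $0$ that starts no earlier than $40\Gamma$.

By Lemma 3 there is $\beta=\beta(n,m,d,R)\in(0,1]$, with $1/\beta$ polynomially bounded, such that $|(1,y(s))|\le1/\beta$. Put

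$$\bar u(s)=\frac{(1,y(s))}{|(1,y(s))|}.$$

Its first coordinate satisfies $\beta\le\bar\alpha\le1$. Differentiation gives

$$\Psi(\bar u)=\bar\alpha^{\,k-1}\,\bar u'. \tag{19}$$

A *cycle* is an interval $[a,\gamma^3a]$ made of consecutive phases of types $0,1,2$. We consider only cycles with

$$a\ge40\gamma^3\Gamma,\qquad 43e^{-a/10}\le\beta/2. \tag{20}$$

The preceding cycle then starts no earlier than $40\Gamma$. Hence $|u|\le2$ for $t\ge a$, and (6) applies.

*Step 2: The core during one cycle.* In the phase of type $0$,

$$\tfrac d{dt}|u-u^\circ|\le-\sigma_0|u-u^\circ|+e^{-t/5}.$$

Hence $|u(\gamma a)-u^\circ|\le3e^{-a}+5e^{-a/5}\le8e^{-a/5}$.

In the phase of type $1$, define $s(t)$ by

$$\dot s=\rho\,\sigma_1\,\bar\alpha(s)^{k-1},\qquad s(\gamma a)=0.$$

By (19), $\frac d{dt}\bar u(s(t))=\rho\sigma_1\Psi(\bar u)$. So $\delta=|u-\bar u(s(t))|$ satisfies

$$\dot\delta\le10^{-3}\delta+3e^{-t/5}.$$

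The phase is shorter than $81a$, and Gronwall's inequality gives $\delta(\gamma^2a)\le23e^{-a/10}$. By Lemma 4, the value $s_a=s(\gamma^2a)$ satisfies

$$s_a\ge\rho\beta^ka. \tag{21}$$

In the phase of type $2$ we have $|\dot u|\le4e^{-t/5}$. Thus $|u-\bar u(s_a)|\le43e^{-a/10}$ throughout this phase. Put $w_a=\bar w(s_a)$, so that $\bar u_w(s_a)=\bar\alpha(s_a)w_a$ and $|w_a|\le R_1$. By (20), throughout this phase,

$$\alpha\ge\beta/2,\qquad |u_w/\alpha-w_a|\le86(1+R_1)\beta^{-1}e^{-a/10}=:\delta_a. \tag{22}$$

*Step 3: The output.* In the phase of type $2$, equation (7b) reads $\dot w=\sigma_2\alpha^2(u_w/\alpha-w)$. Variation of constants and (22) give

$$\big|w(t)-\vartheta(t)\,w(\gamma^2a)-(1-\vartheta(t))\,w_a\big|\le\delta_a,\qquad \vartheta(t)=\exp\Big(-\int_{\gamma^2a}^t\sigma_2\alpha^2\Big). \tag{23}$$

By Lemma 4, $\vartheta(\gamma^3a)\le e^{-\beta^2a}$. At the start $b=\gamma^3a$ of the next cycle we therefore have

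$$|w(b)-w_a|\le\big(|w(\gamma^2a)|+R_1\big)e^{-\beta^2a}+\delta_a .$$

In the first two phases of that cycle, $|\dot w|\le4e^{-t/5}(1+|w|)$. In its last phase, (23) holds with $b$ in place of $a$. Together with (18), these estimates show that $w(t)$ stays close to the segment $[w_a,w_b]$:

$$\operatorname{dist}\big(w(t),[w_a,w_b]\big)\le c_1R_1\beta^{-1}e^{2\Gamma}(1+t)\,e^{-\beta^2a/10},\qquad t\in[b,\gamma^3b], \tag{24}$$

where $c_1$ is an absolute constant.

*Step 4: Conclusion.* By (21) and Lemma 1, both ends of the segment tend to $w^\infty$ as $a\to\infty$. Hence $w(t)\to w^\infty$. This proves boundedness and the eventual bounds. The bound on the Jacobian follows from (6) and the form of (7).

Since $\mathcal E$ is convex and 1-Lipschitz, (9), (21) and (24) give

$$\mathcal E(w(t))\le\frac{n+m}{e^{\rho\beta^ka}-1}+c_1R_1\beta^{-1}e^{2\Gamma}(1+\gamma^6a)\,e^{-\beta^2a/10}$$

for $t\in[\gamma^3a,\gamma^6a]$. The numbers $1/\rho$ and $1/\beta$ are polynomially bounded, and $\Gamma\ge\log2$. So there is a polynomially bounded $\Theta_1$ such that $a\ge\Theta_1(\Gamma+\log(1/\epsilon))$ implies both (20) and $\mathcal E(w(t))\le\epsilon$.

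This gives (17) with $\Theta=\gamma^6\Theta_1$. The shifted time exceeds the original time, so (17) also holds in the original time. ■

Because the rate does not deteriorate when coefficients become small, scaling the problem costs little.

*Corollary 1:* Let (A1) and (A2) hold with a known $R$. Apply (7) to the data $R^{-d-1}f(Rx)$ and $R^{-d}G(Rx)$. Then $Rw(t)$ has error at most $\epsilon\in(0,1]$ for the original problem whenever

$$t\ge(n+m)^{c(d)}\big(\Gamma+\log(R/\epsilon)\big).$$

*Proof:* The new data satisfy (A1). Their Lagrangian is $R^{-d-1}L(Rx,R\Lambda)$, which has a saddle point in the unit ball. By (4), the original error of $Rw$ is at most $R^{d+1}$ times the new error of $w$. Now apply Theorem 3. ■

For a solvable linear program with rational data, Cramer's rule provides an $R$ whose logarithm is polynomial in the input length. The time in Corollary 1 is then polynomial in the input length and linear in $\log(1/\epsilon)$.

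Two features of Theorem 3 call for an explanation: the decay is only exponential, and the state does not converge although the output does. Both are forced by the linear programs

$$\min\ cx\quad\text{s.t. }-1\le x\le1,\qquad c\in[-1,1]. \tag{25}$$

Consider any system $\dot y=X(y,c)$, $x=\chi(y,c)$, where $X$ is $C^2$ and $\chi$ is continuous on $\mathbb R^N\times\mathbb R$. We say that an initial state has *uniform rate* $\kappa>0$ if its solutions exist for all $t\ge0$ and all $|c|\le1$, and

$$\sup_{|c|\le1}\big|c\,x(t;c)+|c|\big|=O(e^{-\kappa t}).$$

The programs (25) satisfy (A1) and (A2) with $R=2$. By Theorem 3 and the bounds following (4), all admissible initial states of (7) have a common uniform rate.

*Theorem 4:* For every such system the following hold.

(a) Let an initial state have uniform rate $\kappa$. Suppose its solution for $c=0$ eventually stays in a compact subset of an open ball on which $\|\partial_yX(y,0)\|\le\mu$. Then $\kappa\le\mu$.

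(b) The initial states that have some uniform rate, and whose solution for $c=0$ converges to a point, form a Lebesgue null set.

The proof is in Appendix VI-B. Part (b) shows that the usual design principle, in which the whole state settles at an equilibrium of a smooth field, cannot give a uniform exponential rate from typical initial states.

Note also that (17) cannot hold for the distance to the solution set in place of $\mathcal E$. The solution of (25) jumps at $c=0$, whereas $w(t)$ is continuous in $c$.

## IV. EXAMPLE

We first apply the flow (3) to (25). Its primal equation becomes

$$\dot x=-c-(\lambda_1+\lambda_2)x .$$

From $x(0)=0$ and any positive multipliers we get $|x(t)|\le|c|t$. At a time $t\ge1$, the program with $c=1/(2t)$ therefore has objective error at least $1/(4t)$. The worst-case time of (3) is thus at least of order $1/\epsilon$. For (7) it is of order $\log(1/\epsilon)$.

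We next write out the core for a general linear program, $f(x)=c^\top x$ and $G(x)=\operatorname{diag}(Ax-b)$, where $\operatorname{diag}$ of a vector is the corresponding diagonal matrix. Along the path, $U=I$, $Q=0$ and $\Lambda=\operatorname{diag}\lambda$. The subspace of pairs $(x,\lambda)$ is invariant under $J$, $T$, $B_h$ and their transposes. So only $x$, $\lambda$ and one matrix $W$ of order $n+m$ are needed. With $\circ$ denoting the componentwise product,

$$\begin{pmatrix}h_x\\h_\lambda\end{pmatrix}=W\begin{pmatrix}x-c-A^\top\lambda\\ \lambda\circ(\lambda+Ax-b)-\mathbf 1\end{pmatrix},\qquad x'=h_x,\qquad\lambda'=\lambda\circ h_\lambda .$$

The matrix $W$ obeys (5b) with

$$\Pi=\begin{pmatrix}0&0\\0&I\end{pmatrix},\quad C=\frac12I+\begin{pmatrix}0&0\\0&\operatorname{diag}h_\lambda\end{pmatrix},\quad M=\begin{pmatrix}-I&A^\top\Lambda\\-\Lambda A&-\Lambda^2\end{pmatrix}.$$

The multipliers stay positive by the same multiplicative mechanism as in (3). From $x=0$, $\lambda=\mathbf 1$ and $W=(I+\Pi)^{-1}$, the state is bounded and (9) holds for every solvable linear program.

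## V. SUMMARY AND FUTURE WORK

The polynomial field (7) finds a saddle point of every convex polynomial program that has one, after the coefficients are normalized. It does so with bounded states, from all admissible initial conditions, and at an exponential rate determined by $n$, $m$, $d$ and $R$ alone. Theorem 4 shows that bounded smooth systems cannot improve on exponential decay, and that from typical initial states a uniform rate requires a non-convergent state.

Our constants and exponents are far too large for direct use, and the polynomial bounds are for fixed degree. The result concerns exact solutions of the differential equation. The system recovers from any transient disturbance that leaves the clock admissible, but we have not treated persistent noise or discretization. Unlike (3), it also uses dense matrix states. It is open whether a uniform exponential rate can be combined with the sparsity of (3), which matters for distributed optimization.

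## VI. APPENDIX

### A. Proof of Lemma 4

We have $\frac d{dt}\log|\omega|=1-|\omega|^2$. The right side has constant sign, and $|\omega|\to1$. Hence

$$\int_{t_0}^\infty\big||\omega|-1\big|\,dt\le\int_{t_0}^\infty\big|1-|\omega|^2\big|\,dt=\big|\log|\omega(t_0)|\big|.$$

Put $\theta_j=\theta-2\pi j/3$. Since $\dot\theta=1/t$,

$$\tfrac d{dt}(t\cos\theta_j)=\operatorname{Re}\big[(1+\mathrm i)e^{\mathrm i\theta_j}\big].$$

Integrating (7c) therefore gives

$$\Big|\operatorname{logit}\sigma_j(t)-t\big(\cos\theta_j-\tfrac34\big)\Big|\le|\operatorname{logit}\sigma_j(t_0)|+\tfrac74t_0+\sqrt2\,\big|\log|\omega(t_0)|\big|\le2\Gamma .$$

On a phase of type $j$ we have $\cos\theta_i\le\frac12$ for $i\ne j$. For $t\ge40\Gamma$ this yields $\sigma_i\le e^{2\Gamma-t/4}\le e^{-t/5}$.

On the part of the phase where $|\theta_j|\le\pi/6$ modulo $2\pi$, we have $\cos\theta_j-\frac34>\frac1{10}$, and so $\sigma_j\ge\frac12$. This part has length $(e^{\pi/2}-e^{\pi/6})a>3a$, which proves the integral bound. ■

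### B. Proof of Theorem 4

Fix an initial state with uniform rate $\kappa$. We first show that the following is impossible: the solution for $c=0$ eventually stays in a compact subset of a bounded open convex set $O$, and for some inner product and some $0<\mu<\kappa$,

$$\langle v,\partial_yX(y,0)v\rangle\le\mu\langle v,v\rangle\qquad\text{for all }y\in O\text{ and all }v. \tag{26}$$

Suppose this holds, and let $\delta(t)$ be the distance between $y(t;c)$ and $y(t;0)$ in the corresponding norm. On any fixed time interval, $\delta=O(|c|)$. While both solutions are in $O$, (26) gives $\dot\delta\le\mu\delta+O(|c|)$. Hence

$$\delta(t)\le c_2|c|e^{\mu t}$$

for a constant $c_2$, as long as the right side is sufficiently small.

Choose $\mu<\mu_1<\kappa$. For large $t$, take $c=\pm e^{-\mu_1t}$. The two states at time $t$ are bounded and their distance tends to zero as $t\to\infty$. So does the distance between the two outputs. However, the uniform rate gives

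$$|x(t;c)+\operatorname{sgn}c|=O\big(e^{(\mu_1-\kappa)t}\big),$$

so the outputs tend to $-1$ and $+1$. This contradiction proves the claim, and (a) follows.

For (b), let the solution for $c=0$ converge to $y^*$, which is then an equilibrium. Suppose $\partial_yX(y^*,0)$ has no eigenvalue with positive real part. Then $\partial_yX(y^*,0)-\frac\kappa2I$ is Hurwitz. A Lyapunov equation provides an inner product for which (26) holds with $\mu=\kappa/2$ on a small ball about $y^*$. This has just been excluded, so Theorem 2 applies at $y^*$.

We finish with the covering argument of [17]. Countably many of the neighborhoods from Theorem 2 cover all such equilibria. A solution converging to one of these equilibria lies, at some integer time, on one of the corresponding submanifolds. Flow maps are local diffeomorphisms. The initial states in question therefore lie in a countable union of null sets. ■
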